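# Unlearning in Diffusion Models: Sparse Gaussian Sums Determine Which Targets Can Be Sampled

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-constrained unlearning has an explicit optimum: the pretrained distribution multiplied by a weight $F$ that is small on the unwanted content. We determine, for every $F$ and up to polynomial factors, how many score and likelihood queries are needed to sample this optimum from an arbitrary pretrained model. The answer is the size of the smallest random signed sum of isotropic Gaussians that tracks $F$ multiplicatively. This characterization covers adaptive randomized algorithms and every small oracle error, including zero. For well-separated memorized samples, it gives a primal–dual algorithm whose cost is polynomial in the logarithm of the inverse retained mass. It also gives unconditional exponential lower bounds when the oracle is less precise, when the samples are close together, or when the unlearning distribution is slightly anisotropic.

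## 1 Introduction

Diffusion models can reproduce protected images and harmful concepts, and many methods try to remove such content after training (Gandikota et al., 2023; Alberti et al., 2025). Khalafi, Ribeiro and Ding (2026) cast the task as constrained optimization. Their likelihood-constrained problem is solved by reweighting the pretrained distribution with an explicit function of the unlearning distributions.

A formula for the target does not say whether any algorithm can reach it, and they leave the convergence of their algorithms open. Rejection sampling works when the unwanted content is rare. It fails when that content dominates, as it does for a prompt that almost always returns a memorized image. For reweighting in general, earlier work gives algorithms for particular weights and hardness results for others (Gupta et al., 2024; Moitra et al., 2026a,b). To our knowledge, no criterion covering all weights was known.

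This paper gives such a criterion. Our contributions have three parts.

1. **Characterization.** For every weight $F$, the query complexity of imposing $F$ is polynomially equivalent to the size of a *Gaussian sketch* of $F$ (Theorems 1 and 2). At inverse-polynomial precision, this becomes a pointwise condition on one random Gaussian (Corollary 1). Since $F$ is arbitrary, the result also covers KL-regularized reward alignment and posterior sampling.

2. **Algorithm for Data Unlearning.** Well-separated samples can be unlearned optimally from every pretrained model. If the retained region has mass $\zeta$, the number of queries and the number of bits of precision are polynomial in $\log(1/\zeta)$ (Theorem 3 and Corollary 2).

3. **Lower Bounds.** Sampling the target takes exponentially many queries if high precision, isotropy or separation is dropped (Theorem 4). The last two bounds hold for exact oracles.

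### 1.1 Summary of our problem formulation

Images lie in a set $X\subseteq\{0,\dots,K\}^d$ with $|X|\ge2$, and $R:=K\sqrt d$. The pretrained model is a distribution $q$ on $X$. We write $q(f):=\sum_x q(x)f(x)$, and use the same notation for other measures.

**Likelihood-Constrained Unlearning.** Given unlearning likelihoods $q_{\rm u}^1,\dots,q_{\rm u}^m$, Khalafi et al. (2026) consider

$$
\underset{p}{\text{minimize}}\;\; D_{\rm KL}(p\,\|\,q)\qquad\text{subject to}\quad p(q_{\rm u}^i)\le\epsilon_i\ \text{ for } i\in[m].\tag{LU}
$$

For multipliers $\lambda\ge0$, the Lagrangian is minimized by

$$
p_F:=\frac{F\,q}{q(F)},\qquad\text{where}\quad F=F_\lambda:=\exp\Big(-\sum_i\lambda_i\,q_{\rm u}^i\Big).
$$

Every function $F:X\to(0,1]$ can arise in this way. Sampling from $p_F$ is the primal step of a primal–dual method.

**Background on Diffusion Models.** For $\theta\in\mathbb R^d$ and $t\ge0$, define

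$$
G_{\theta,t}(x):=e^{\theta\cdot x-t|x|^2/2},\qquad \bar x(\theta,t):=\frac{q(x\,G_{\theta,t})}{q(G_{\theta,t})}.
$$

We call $G_{\theta,t}$ a Gaussian. At noise variance $1/t$ and location $y=\theta/t$, the noised likelihood is a known multiple of $q(G_{\theta,t})$, and the score is $t(\bar x-y)$. The case $t=0$ is the large-noise limit.

A *query* $(\theta,t)$ returns $\log q(G_{\theta,t})$ and the denoiser $\bar x(\theta,t)$, with error at most $\eta$ in each entry. Errors may be adversarial and depend on earlier queries. Throughout, $0\le\eta\le1/200$. We include likelihoods because they can be computed from a diffusion model (Kong et al., 2023); see also Remark 2.

**Query Complexity.** Let $Q_\eta(F)$ be the least number of queries with which a randomized algorithm samples within total variation (TV) distance $1/20$ of $p_F$, for every $q$ and every oracle of precision $\eta$. The algorithm knows $F$, may query adaptively, and has unlimited computation. The notation $\tilde O$ hides constants and powers of logarithms of the displayed parameters.

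## 2 Unlearning with General Weights

Section 2.1 defines sketches. Sections 2.2 and 2.3 show that they are necessary and sufficient.

### 2.1 Gaussian Sketches

A *term* is a function of the form $G_{\theta,t}(x)$ or $(1+x_i)G_{\theta,t}(x)$. Terms are positive, and one query gives $q(\varphi)$ for a term $\varphi$ within relative error $3\eta$. An *$N$-term sum* is an expression $u=\sum_{j\le N}c_j\varphi_j$ with real coefficients. Its unsigned version is $\bar u:=\sum_j|c_j|\varphi_j$.

**Definition 1 (Sketch).** An $(N,\eta)$-sketch of $F$ is a random $N$-term sum $u$ such that

- **(a)** $\mathbb E\big[\,|u(x)|+\eta\,\bar u(x)\big]\le N F(x)$ for every $x\in X$;
- **(b)** $\mathbb P\big(|q(u)|\ge q(F)\big)\ge1/10$ for every distribution $q$ on $X$.

Let $S_\eta(F)$ be the least integer $N$ for which such a sketch exists.

The law of a sketch does not depend on $q$. Taking $q=\delta_x$ in (b) shows that, at each point, $|u|$ is at least $F$ with constant probability. By (a), it is at most $NF$ on average. The part $\eta\bar u$ limits cancellation to what the oracle can resolve.

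### 2.2 Every Sampler Yields a Sketch

**Theorem 1 (Necessity).** *For every $F:X\to(0,1]$ and every $\eta\in[0,1/200]$,*

$$
S_\eta(F)\;\le\;\tilde O\big(Kd^{7}\,(Q_\eta(F)+1)^2\big).
$$

The proof is in Appendix B.1, and we outline it here. Exact answers cannot be hidden by rounding, so we put noise in the model itself. We run the sampler on a model whose atoms have random Gaussian weights at all scales. A correct sampler must notice if a heavy measure is added to this model. Hence some linear combination of its queries responds to the added measure and has small variance under the random weights. Short sums have few level sets, so small variance implies a small weighted $L^1$ norm on all of $X$. A separation argument then makes this bound pointwise.

### 2.3 Every Sketch Yields a Sampler

**Theorem 2 (Sufficiency).** *Given an $(N,\eta)$-sketch of $F$ and $\delta\in(0,1)$, one can sample within TV distance $\delta+6\eta$ of $p_F$, for every $q$, using $\tilde O(N^3K^4d^2\delta^{-5})$ queries of precision $\eta$. In particular,*

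$$
Q_\eta(F)\;\le\;\tilde O\big(K^4d^2\,S_\eta(F)^3\big).
$$

*The sampler draws logarithmically many sketches and uses polynomially many real operations and evaluations of $F$.*

The proof is in Appendix B.2. A term multiplied by a Gaussian is again a term. The sketch therefore gives a rough estimate of the target mass that can be reached from any noisy state. We use these estimates to split and prune a population of random walks.

Together, Theorems 1 and 2 show that $Q_\eta$ and $S_\eta$ are polynomially equivalent at the same $\eta$. The polynomials depend neither on $\eta$ nor on how small $F$ becomes.

When $\eta$ is inverse polynomial, signs give no advantage. Let $C(F)$ be the least integer $C$ for which some random function $g=cG_{\theta,t}$, with $c\ge0$, satisfies

$$
\mathbb E\,g(x)\le C\,F(x)\quad\text{and}\quad\mathbb P\big(g(x)\ge F(x)\big)\ge1/C\qquad\text{for all }x\in X.
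$$

**Corollary 1 (Polynomial precision).** *For $\eta>0$,*

$$
S_\eta(F)\le 8\,C(F)^2\qquad\text{and}\qquad C(F)\le\lceil (K+1)S_\eta(F)/\eta\rceil .
$$

*Hence a family of weights can be imposed with polynomially many queries of inverse-polynomial precision if and only if $C(F)$ is polynomially bounded.*

The proof is in Appendix B.3.

**Remark 1 (Low-dimensional rewards).** Suppose $F(x)=f(Ax)$, where $A$ is an $r\times d$ integer matrix with entries at most $B$ in absolute value. Vandermonde interpolation writes $F$ exactly as a sum of $(2BKd+1)^r$ exponentials. So for fixed $r$ and polynomial $B$, exact oracles handle every $f$, with no convexity assumption on $\log f$.

## 3 Unlearning Memorized Samples

We now unlearn samples $a_1,\dots,a_m\in[0,K]^d$. Their unlearning likelihoods are the Gaussian kernels

$$
q_{\rm u}^i(x):=e^{-|x-a_i|^2/2\sigma^2},
$$

with the normalizing constants absorbed into the thresholds and multipliers.

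### 3.1 Separated Samples

**Assumption 1 (Separation).** For a number $\Lambda\ge1$ and an integer $s\ge1$,

$$
|a_i-a_j|^2\;\ge\;8\sigma^2\big(\log(4m\Lambda)+\Lambda/s\big)\qquad\text{for all } i\ne j .
$$

The assumption is vacuous for one sample and places no condition on $q$. With $s=\lceil\Lambda\rceil$, a distance of $\sigma\sqrt{8\log(4em\Lambda)}$ suffices.

**Theorem 3 (Explicit sketch).** *Let Assumption 1 hold, and let $\lambda\in[0,\Lambda]^m$ and $\eta\le e^{-(s+1)\Lambda}$. Then $F_\lambda$ has an explicit deterministic $(N,\eta)$-sketch with $N=O(m(s\Lambda+\log m))$.*

The proof is in Appendix C.1. For comparison, rejection sampling may accept with probability as low as $e^{-\Lambda}$.

To solve (LU) with a common threshold $\epsilon\in(0,1)$, we start from $\lambda=0$ and repeat two steps $n$ times.

1. The primal step draws $x$ approximately from $p_{F_\lambda}$, using Theorems 2 and 3.
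2. The dual step adds $(\Lambda/\sqrt n)(q_{\rm u}^i(x)-\epsilon)$ to each $\lambda_i$ and projects onto $[0,\Lambda]$.

The output is the sample from a uniformly random iteration.

**Corollary 2 (Convergence).** *Suppose the set $\{x: q_{\rm u}^i(x)\le\epsilon/2\text{ for all }i\}$ has $q$-mass at least $\zeta>0$. Let Assumption 1 hold with $\Lambda=\max\{1,\frac2\epsilon\log\frac1\zeta\}$ and $s=\lceil\Lambda\rceil$. Let $\delta\in(0,1)$ and*

$$
\eta\le\min\big\{e^{-(s+1)\Lambda},\ \delta^2/(200m\Lambda)\big\}.
$$

*Then the output is within TV distance $\delta$ of the solution of (LU) after $\mathrm{poly}(m,d,K,1/\epsilon,1/\delta,\log(1/\zeta))$ queries and operations.*

The proof is in Appendix C.2.

**Remark 2 (Scores alone).** Likelihood queries can be removed from this algorithm. Appendix C.3 replaces them by denoiser queries of precision $\eta^2/\mathrm{poly}$. The overhead is polynomial in the parameters above, $1/\sigma$ and $\log(1/\eta)$.

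### 3.2 Lower Bounds

Let $4$ divide $d$, and take $X=\{0,1,2\}^d$, $a=(1,\dots,1)$ and $\sigma^2=d/2$. For the single sample $a$ with multiplier $\lambda=10d$, Theorems 2 and 3 give a polynomial algorithm at precision $e^{-20d}$. Each of three changes makes the problem exponentially hard.

**Theorem 4 (Hardness).** *In this setting, the following hold as $d\to\infty$.*

1. *(Lower precision.) If $\eta\ge e^{-d}$, then $Q_\eta(F_\lambda)=e^{\Omega(d)}$.*
2. *(Anisotropy.) Split $x-a=(z,z')$ into two halves, and replace the kernel by $\exp(-(|z|^2+|z'|^2+2\alpha\, z\cdot z')/d)$ with $0<\alpha\le1/2$. Then $Q_0(F_\lambda)+1\ge e^{\Omega(\alpha d)}/\mathrm{poly}(d)$.*
3. *(Nearby samples.) There are $d$ samples in $X$ such that, with isotropic kernels and all $\lambda_i=d^2$, we have $Q_0(F_\lambda)=e^{\Omega(d)}$.*

The proof is in Appendix C.4. In part 2, the eigenvalues of the inverse covariance change only by factors $1\pm\alpha$. Thus it matters whether similarity to the forgotten sample is measured in the metric of the diffusion noise or in another linear feature space.

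## 4 Conclusion

A likelihood-constrained target can be sampled from every pretrained model with polynomially many queries exactly when its weight has a small Gaussian sketch. This reduces both algorithms and lower bounds to questions about approximating one known function. For memorized samples, it gives a convergent primal–dual method and shows that its hypotheses cannot simply be dropped.

**Limitations.** The characterization is worst-case over $q$, and its polynomial factors are not optimized. The lower bounds concern sampling at given multipliers and do not cover methods that inspect network weights. The upper bounds need accuracy at every queried point, and Theorem 3 needs more precision than trained networks are likely to have when $\Lambda$ is large. The reverse and forward KL targets of Khalafi et al. (2026) are not reweightings by a known function, and we do not treat them.

## Impact Statement

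This work is theoretical. It identifies removal requests that cannot be met efficiently through query access alone. The samplers change what is generated and do not delete information from the pretrained weights.

## References

- Alberti, S., Hasanaliyev, K., Shah, M., and Ermon, S. Data unlearning in diffusion models. ICLR, 2025.
- Aldous, D. and Vazirani, U. "Go with the winners" algorithms. FOCS, 1994.
- Alon, N. Tools from higher algebra. *Handbook of Combinatorics*, 1995.
- Block, J. L., Mohri, M., Mokhtari, A., and Shakkottai, S. Temper-then-tilt: Principled unlearning for generative models through tempering and classifier guidance. arXiv:2602.10217, 2026.
- Bruna, J. and Han, J. Provable posterior sampling with denoising oracles via tilted transport. NeurIPS, 2024.
- El Alaoui, A. and Montanari, A. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
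- Gandikota, R., Materzyńska, J., Fiotto-Kaufman, J., and Bau, D. Erasing concepts from diffusion models. ICCV, 2023.
- George, N., Murata, N., Takida, Y., Mopuri, K. R., and Mitsufuji, Y. TILDE: Tilt-based distributional erasure for concept unlearning. arXiv:2607.06432, 2026.
- Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. Diffusion posterior sampling is computationally intractable. ICML, 2024.
- Haussler, D. and Welzl, E. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- Khalafi, S., Ribeiro, A., and Ding, D. Unlearning in diffusion models: A unified framework with KL divergence and likelihood constraints. ICML, 2026. arXiv:2605.30825.
- Kleitman, D. On a combinatorial conjecture of Erdős. *J. Combin. Theory*, 1966.
- Kong, X., Brekelmans, R., and Ver Steeg, G. Information-theoretic diffusion. ICLR, 2023.
- Li, Y., Nguyen, H., and Woodruff, D. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.
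- Liao, R., Su, B., Chen, L., and Liu, Q. Signed rectified flow: Negativity-controlled generation. arXiv:2607.18516, 2026.
- Moitra, A., Risteski, A., and Rohatgi, D. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026a.
- Moitra, A., Risteski, A., and Rohatgi, D. The tractability landscape of diffusion alignment: regularization, rewards, and computational primitives. arXiv:2605.11361, 2026b.
- Sinclair, A. and Jerrum, M. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 1989.
- Warren, H. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- Wasilkowski, G. Information of varying cardinality. *J. Complexity*, 1986.
- Xun, Z. and Price, E. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

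## A Related Work

**Unlearning in diffusion models.** Problem (LU), its solution and the primal–dual template are due to Khalafi et al. (2026). Tilted targets also appear in Block et al. (2026) and George et al. (2026). Signed combinations of distributions appear in the forward KL target of Khalafi et al. and in Liao et al. (2026). Those constructions subtract a second distribution, whereas ours combine tilts of the pretrained model itself.

**Diffusion models under reweighting.** The closest work is by Moitra et al. (2026a,b). They sample linear tilts and estimate their normalizers from scores. With this primitive they handle low-rank positive-definite quadratic rewards and low-dimensional convex rewards, and they prove computational hardness for negative-definite quadratic rewards. Tilts as a primitive also underlie Bruna and Han (2024). Corollary 1 can be read as a converse: at inverse-polynomial precision, random positive combinations of Gaussian tilts account for every tractable reward. Gupta et al. (2024) prove cryptographic hardness of posterior sampling, which applies even when the weights are visible. Xun and Price (2026) give query lower bounds for sampling without reweighting.

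**Proof techniques.** That rough counting suffices for sampling goes back to Sinclair and Jerrum (1989). Our sampler is a splitting scheme in the spirit of Aldous and Vazirani (1994), run along stochastic localization (El Alaoui and Montanari, 2022). Theorem 1 resembles the reduction of streaming algorithms to linear sketches by Li et al. (2014), although the proof is different. It combines the classical analysis of adaptive measurements under Gaussian priors (Wasilkowski, 1986) with ε-nets (Haussler and Welzl, 1987). Lemma 3 adapts the rank method of communication complexity.

## B Proofs in Section 2

### B.1 Proof of Theorem 1

Fix a sampler that makes $Q=Q_\eta(F)$ queries, and set $n:=(d+1)Q+1$. We use the following consequence of Warren's theorem (Warren, 1968; Alon, 1995): $r$ real polynomials of degree at most $\Delta$ in $P$ variables have at most $(8e\Delta r)^P$ sign patterns in $\{-,0,+\}^r$. Define

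$$
H:=\big\lceil n\log(d+1)+n(d+2)\log(48e\,dK^2|X|)\big\rceil,\qquad M:=7H|X|,
$$

and let $\ell:=1+\log M$ and $\Gamma:=4H\ell$.

**Lemma 1 (Weighted net).** *Let $\nu$ be a distribution on $X$ with $\nu(x)\ge1/(2|X|)$ for all $x$. There are $x_1,\dots,x_M\in X$ such that every $n$-term sum $u$ satisfies*

$$
\nu\big(|u|/F\big)\;\le\;\Gamma\,\max_{j\le M}\frac{|u(x_j)|}{j\,F(x_j)} .
$$

*Proof.* There are $(d+1)^n$ choices for the prefactors of the terms. Fix one, and parametrize each term by its coefficient together with $e^{\theta_1},\dots,e^{\theta_d},e^{-t/2}$. Since $x$ has nonnegative integer coordinates, $u(x)$ is a polynomial of degree at most $3dK^2$ in these $n(d+2)$ parameters. The set $\{|u|>F\}$ is determined by the signs of the $2|X|$ polynomials $u(x)\pm F(x)$. So there are at most $e^H$ such sets in total.

Draw $x_1,\dots,x_M$ independently from $\nu$. For a given $k$, the probability that $x_1,\dots,x_k$ all miss some such set of mass above $3H/k$ is at most $e^{-2H}$. Since $Me^{-2H}<1$, we can fix a sequence for which this happens for no $k\le M$.

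By homogeneity, it suffices to bound the left side by $\Gamma$ when the maximum is at most $1$. In that case $\{|u|>kF\}$ contains none of $x_1,\dots,x_k$, so its mass is at most $3H/k$. For $k=M$ this is below $1/(2|X|)$, so the set is empty. Hence $\nu(|u|/F)\le1+\sum_{k\le M}3H/k\le\Gamma$. ∎

Fix such a $\nu$ and its points. We first construct a random sum that satisfies (b), and satisfies (a) on average over $\nu$.

**Step 1: two experiments.** Let

$$
L:=\sqrt{8\log(200(M+n))},\qquad W:=2L\ell,\qquad A:=10^4W .
$$

Draw $x_0$ uniformly from $X$, and independently draw $g\sim\mathcal N(0,I_{M+n})$. Define

$$
\bar v:=100W\delta_{x_0}+\sum_{j=1}^M\frac Lj\,\delta_{x_j},\qquad v:=\bar v+\sum_{j=1}^M\frac{g_j}j\,\delta_{x_j}.
$$

Let $\mu$ be any distribution on $X$. Put $w=v$ in the *null* experiment and $w=v+A\mu$ in the *planted* experiment. With $\gamma:=\eta/(3(K+1))$, the $i$th *measurement*, of a term $\varphi_i$, returns

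$$
w(\varphi_i/F)+\frac\gamma L\,\bar v(\varphi_i/F)\,g_{M+i}.
$$

We first measure the constant term $1$. For each query $G$ of the sampler, we measure $G$ and the $d$ terms $(1+x_i)G$. Ratios of these values give the answer for the model proportional to $w/F$. If a measurement is not positive, we return a fixed default answer. There are at most $n$ measurements.

With probability at least $0.99$, every coordinate of $g$ is at most $L/2$ in absolute value. On this event $w\ge\bar v/2$, so each measurement has relative error at most $\gamma$, and each answer has error at most $3\gamma(K+1)=\eta$. The sampler then faces a valid oracle, and its target is $w$ normalized. Moreover, the atoms indexed by $j\ge1$ have total mass at most $W$.

Condition on an $x_0$ with $\mu(x_0)\le1/2$, an event of probability at least $1/2$. The target gives $x_0$ mass at least $0.99$ in the null experiment and at most $0.52$ in the planted one. Therefore

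$$
\mathbb P_{\rm null}(\text{output}=x_0)\ge0.93,\qquad\mathbb P_{\rm planted}(\text{output}=x_0)\le0.58.\tag{1}
$$

**Step 2: the queries detect $\mu$.** Subtract the known quantity $\bar v(\varphi_i/F)$ from the $i$th measurement. What remains is $\langle f_i,g\rangle$ in the null experiment and $\langle f_i,g\rangle+A\mu(\varphi_i/F)$ in the planted one, where $f_i$ is determined by $\varphi_i$ and $i$. For a coefficient vector $c$, write $u_c:=\sum_ic_i\varphi_i$ and

$$
\|c\|^2:=\Big|\sum_ic_if_i\Big|^2=\sum_{j=1}^M\Big(\frac{u_c(x_j)}{jF(x_j)}\Big)^2+\sum_i\Big(\frac{\gamma c_i\,\bar v(\varphi_i/F)}L\Big)^2.\tag{2}
$$

If $\|c\|=0$, then $u_c=0$ on $X$ by Lemma 1. So if $f_i$ lies in the span of the earlier vectors, the $i$th measurement is the same function of the earlier ones in both experiments. We ignore such measurements.

Apply Gram–Schmidt to the others as they arrive. This gives coefficient vectors $c^1,c^2,\dots$ that are orthonormal for $\|\cdot\|$. Each is determined by the sampler's coins and the earlier measurements. Given the past, the component of $g$ orthogonal to the directions already measured is standard Gaussian on that subspace. Hence the $k$th orthonormalized measurement is conditionally $\mathcal N(0,1)$ in the null experiment and $\mathcal N(\beta_k,1)$ in the planted one, where

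$$
\beta_k:=A\,\mu(u_{c^k}/F).
$$

Halt either experiment just before a measurement that would make $\sum_k\beta_k^2$ exceed $1/100$. By the chain rule, the halted experiments have KL divergence at most $1/200$. By Pinsker's inequality, their TV distance is at most $1/20$. Applying this to the event that the run does not halt and outputs $x_0$, and using (1), we get

$$
\mathbb P_{\rm null}\Big(\sum_k\beta_k^2>\frac1{100}\Big)\;\ge\;0.93-0.58-0.05=0.3.\tag{3}
$$

**Step 3: the random sum.** Run the null experiment to the end. Draw independent standard normal variables $\xi_k$, and set

$$
c:=\sum_k\xi_kc^k,\qquad u:=25A\,u_c .
$$

The law of $u$ does not depend on $\mu$. Given the run, $\mu(u/F)$ is a centered normal variable with variance $625\sum_k\beta_k^2$. By (3),

$$
\mathbb P\big(|\mu(u/F)|\ge1\big)\;\ge\;\tfrac12\cdot0.3\cdot\mathbb P(|\xi_1|\ge0.4)\;>\;\tfrac1{10}.
$$

For $\mu=Fq/q(F)$ we have $\mu(u/F)=q(u)/q(F)$. This proves (b) for every $q$.

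Lemma 1 and (2) give $\nu(|u_c|/F)\le\Gamma\|c\|$. Applied to a single term, Lemma 1 gives $\nu(\varphi_i/F)\le\Gamma\,\bar v(\varphi_i/F)/L$. By (2) and Cauchy–Schwarz, it follows that $\gamma\,\nu(\bar u_c/F)\le\Gamma\sqrt n\,\|c\|$. Since $\mathbb E\|c\|\le\sqrt n$,

$$
\mathbb E\,\nu\big((|u|+\eta\bar u)/F\big)\;\le\;N_0:=25A\Gamma\big(\sqrt n+3(K+1)n\big).\tag{4}
$$

**Step 4: from averages to points.** Let $\mathcal V\subseteq\mathbb R^X$ consist of the finite vectors $\big(\mathbb E[|u(x)|+\eta\bar u(x)]/F(x)\big)_{x}$ obtained from random $n$-term sums that satisfy (b). Mixing laws preserves (b), so $\mathcal V$ is convex.

Let $\nu_0$ be any distribution on $X$. Applying (4) to the average of $\nu_0$ and the uniform distribution gives a vector in $\mathcal V$ whose $\nu_0$-mean is at most $2N_0$. Suppose $\mathcal V$ missed the open convex set $\{z:\max_xz_x<2N_0+1\}$. A separating hyperplane would then give a $\nu_0$ under which every vector of $\mathcal V$ has mean at least $2N_0+1$, a contradiction.

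Hence $S_\eta(F)\le\lceil2N_0+1\rceil$. Up to logarithmic factors in $d$, $K$ and $Q$, the quantities $n$, $H$, $\ell$ and $L$ are at most $d(Q+1)$, $d^3(Q+1)$, $d$ and $\sqrt d$. Substituting these gives the theorem. ∎

### B.2 Proof of Theorem 2

We prove error $15\delta+6\eta$ for $\delta<1/15$; rescaling $\delta$ gives the statement. Let

$$
h:=1/R^2,\qquad T:=\lceil8R^2\log(2d/\delta)\rceil,\qquad J:=\lceil10\log(T/\delta^2)\rceil .
$$

**Step 1: reference walk.** Let $\mathbb W$ be the law of the walk $Y_0=0,Y_1,\dots,Y_T$ with $\mathcal N(0,hI)$ increments. Write

$$
G_k:=G_{Y_k,kh},\qquad Z_k:=q(FG_k),\qquad Z:=q(F).
$$

For each $x$, the martingale $G_k(x)$ is the density of the walk with drift $x$ relative to $\mathbb W$. Let $\mathbb P^\star$ be the law under which $x\sim p_F$ and the walk has drift $x$. Its path marginal has density $Z_T/Z$.

Let $\hat x$ be $Y_T/(Th)$ rounded coordinatewise. Then $\mathbb P^\star(\hat x\ne x)\le2de^{-Th/8}\le\delta$. Given $Y_k$, the $\mathbb W$-mean of $G_{k+1}(x)G_{k+1}(x')$ is $G_k(x)G_k(x')e^{hx\cdot x'}$. Therefore

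$$
\mathbb E_{\mathbb W}[Z_{k+1}^2\mid Y_k]\le e\,Z_k^2.\tag{5}
$$

**Step 2: potentials.** Draw independent sketches $u_1,\dots,u_J$, and set $\Phi_k:=\sum_l|q(u_lG_k)|$. Call a path *good* if $\Phi_k\ge Z_k$ for all $k<T$, and *bad* otherwise. By (b), applied to the distribution proportional to $G_kq$, a fixed path is bad with probability at most $T(0.9)^J\le\delta^2$. By (a) and Markov's inequality, with probability at least $1-2\delta$ the sketches satisfy

$$
\mathbb P^\star(\text{bad})\le\delta,\qquad V:=\sum_lq(|u_l|+\eta\bar u_l)\le JNZ/\delta .
$$

Fix such sketches. The first inequality implies $\Phi_0\ge Z$.

At any state, $JN$ queries give estimates $\hat q$ of all the terms involved, within relative error $3\eta$. Define

$$
\hat\Phi_k:=\sum_l\big(|\hat q(u_lG_k)|+6\eta\,\hat q(\bar u_lG_k)\big).
$$

For any admissible errors,

$$
\Phi_k\;\le\;\hat\Phi_k\;\le\;10\sum_lq\big((|u_l|+\eta\bar u_l)G_k\big).\tag{6}
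$$

The right side has $\mathbb W$-mean $10V$. Set $b:=\delta^3\hat\Phi_0/(10JNT)$, so that $\delta^3Z/(10JNT)\le b\le\delta^2Z/T$.

**Step 3: the sampler.**

1. Start with one particle at $0$, of weight $1$.
2. At each time $k<T$, replace a particle of weight $w$ by $\mathrm{Poisson}(w\hat\Phi_k/b)$ children. Each child has weight $b/\hat\Phi_k$ and takes an independent $\mathcal N(0,hI)$ step.
3. At time $T$, discard particles with $\hat x\notin X$. For each other particle, let $\hat q(\hat x)$ be the one-query estimate of $q(e^{-t|\cdot-\hat x|^2/2})$, where $t$ satisfies $2|X|e^{-t/2}\le\delta\min F$.
4. Output a particle's $\hat x$ with probability proportional to its final weight $w\,F(\hat x)\,\hat q(\hat x)\,G_T(\hat x)$. If no weight remains, output any point.

Let $\Xi_k$ be the weighted empirical measure of the paths at time $k$. Each $\hat\Phi_k$ is fixed before the children are drawn. So $\mathbb E\,\Xi_k(f)\le\mathbb E_{\mathbb W}f$ for every $f\ge0$, even with adversarial errors.

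By (6), each generation has expected size at most $10V/b\le100J^2N^2T/\delta^4$. The expected number of queries is therefore $O(J^3N^3T^2/\delta^4)$. We abort at $1/\delta$ times this bound, which adds at most $\delta$ to the error.

**Step 4: accuracy.** For $E\subseteq X$, define

$$
f:=F(\hat x)\,q(\hat x)\,G_T(\hat x)\,\mathbf 1\{\hat x\in E,\ \text{path good}\},\qquad f_k:=\mathbb E_{\mathbb W}[f\mid Y_0,\dots,Y_k].
$$

Then $f_0=Z\,\mathbb P^\star(x=\hat x\in E,\text{ good})$, which is within $2\delta Z$ of $Zp_F(E)$. Also $0\le f_k\le Z_k$, and $f_{k+1}$ vanishes unless $\Phi_k\ge Z_k>0$.

It follows that $\Xi_k(f_k)$ is a martingale. By the variance formula for Poisson sums, together with (5) and (6), its increment has conditional variance

$$
\sum_{\text{particles with }\Phi_k\ge Z_k}w\,\frac b{\hat\Phi_k}\,\mathbb E_{\mathbb W}[f_{k+1}^2\mid Y_0,\dots,Y_k]\;\le\;e\,b\;\Xi_k(Z_k).
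$$

The total variance is at most $ebTZ\le e\delta^2Z^2$. Hence $\mathbb E|\Xi_T(f)-Zp_F(E)|\le4\delta Z$.

Let $A_E$ be the total final weight on $E$. It differs from $\Xi_T(f)$ in two ways. Bad paths contribute at most $\delta Z$ in expectation. Replacing $q(\hat x)$ by $\hat q(\hat x)$ contributes at most $(3\eta+\delta)Z$, because $|\hat q(\hat x)-q(\hat x)|\le3\eta\,q(\hat x)+2e^{-t/2}$. So

$$
\mathbb E\,|A_E/Z-p_F(E)|\le6\delta+3\eta .
$$

Finally,

$$
|A_E/A_X-p_F(E)|\le|A_E/Z-p_F(E)|+|A_X/Z-1|,
$$

and the right side is at least $1$ when $A_X=0$. Adding the probabilities of unsuitable sketches and of aborting gives total error $15\delta+6\eta$. ∎

### B.3 Proof of Corollary 1

Let $g_1,\dots,g_C$ be independent copies of the function in the definition of $C=C(F)$, and set $u:=4\sum_lg_l$. Condition (a) holds with $N=8C^2$. Each $x$ satisfies $u(x)\ge4F(x)$ with probability at least $1/2$. So for any $q$, the set $\{u\ge4F\}$ has $p_F$-mass at least $1/4$ with probability at least $1/3$. On that event $q(u)\ge q(F)$, which gives (b).

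Conversely, take an $(N,\eta)$-sketch and let $G_j$ be the Gaussian in its $j$th term. Choose $j$ uniformly and set $g:=N(K+1)|c_j|G_j$. By (b) with $q=\delta_x$, we have $\bar u(x)\ge F(x)$ with probability at least $1/10$. Hence $g(x)\ge F(x)$ with probability at least $1/(10N)$. By (a), $\mathbb E g(x)\le(K+1)NF(x)/\eta$. Since $10N\le (K+1)N/\eta$, the second inequality follows. The last claim follows from Theorems 1 and 2. ∎

## C Proofs in Section 3

### C.1 Proof of Theorem 3

Let $\psi_i:=(1-e^{-\lambda_iq_{\rm u}^i})^s$. Fix $x$, let $a_j$ be a nearest sample, and write $f:=e^{-\lambda_jq_{\rm u}^j(x)}\ge e^{-\Lambda}$.

For $i\ne j$ we have $|x-a_i|\ge|a_i-a_j|/2$. Assumption 1 then gives

$$
\lambda_iq_{\rm u}^i(x)\le\frac{e^{-\Lambda/s}}{4m},\qquad\psi_i(x)\le\frac{e^{-\Lambda}}{4m}.
$$

Thus $e^{-1/4}f\le F_\lambda(x)\le f$. Since $f\le1-\psi_j(x)\le sf$, we also have

$$
\tfrac34f\;\le\;1-\sum_i\psi_i(x)\;\le\;sf .
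$$

Expand $\psi_i$ in powers of $q_{\rm u}^i\in[0,1]$. The $l$th coefficient is at most $(s\Lambda)^l/l!$ in absolute value. Truncating at degree $r:=\lceil es\Lambda+\Lambda+\log4m\rceil$ gives $\tilde\psi_i$, with error at most $e^{-r}e^{es\Lambda}\le e^{-\Lambda}/(4m)$.

Each power of $q_{\rm u}^i$ is a multiple of a Gaussian. So $u:=2(1-\sum_i\tilde\psi_i)$ has at most $mr+1$ terms, and $F_\lambda\le u\le4sF_\lambda$. Moreover,

$$
\eta\bar u\le2\eta(1+me^{s\Lambda})\le4me^{-\Lambda}\le6mF_\lambda .
$$

Both conditions of Definition 1 follow. ∎

### C.2 Proof of Corollary 2

The dual function $D(\lambda)=-\log q(F_\lambda)-\epsilon\sum_i\lambda_i$ is concave, with partial derivatives $p_{F_\lambda}(q_{\rm u}^i)-\epsilon$. Conditioning $q$ on the set in the statement gives a strictly feasible point. So strong duality holds, and

$$
0\le D(\lambda^\star)\le\log(1/\zeta)-\tfrac\epsilon2\sum_i\lambda_i^\star .
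$$

Hence $\lambda^\star\in[0,\Lambda]^m$. The solution $p^\star$ is feasible, so for every $\lambda\ge0$,

$$
D_{\rm KL}(p^\star\|p_{F_\lambda})=D_{\rm KL}(p^\star\|q)+\sum_i\lambda_i\,p^\star(q_{\rm u}^i)+\log q(F_\lambda)\le D(\lambda^\star)-D(\lambda).
$$

Run each primal step to TV error $\tau:=\delta^2/(8m\Lambda)$, which is possible because $6\eta\le\tau/2$. The gradient estimates lie in $[-1,1]^m$ and have bias at most $\tau$ per coordinate. Projected gradient ascent on $[0,\Lambda]^m$ with step $\Lambda/\sqrt n$ has linear regret at most $m\Lambda\sqrt n$ for such vectors (Zinkevich, 2003). By concavity, a uniformly random iterate satisfies

$$
\mathbb E[D(\lambda^\star)-D(\lambda)]\le m\Lambda(n^{-1/2}+\tau).
$$

For $n=\lceil\tau^{-2}\rceil$ this is at most $\delta^2/4$. By the inequalities of Pinsker and Jensen, the output has TV error at most $\delta/\sqrt8+\tau\le\delta$. ∎

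### C.3 Likelihoods from Scores

**Lemma 2.** *Let $B\ge1$, $\eta>0$ and $|\theta|,t\le B$. Then $\log q(G_{\theta,t})$ can be computed within $\eta$ from $\mathrm{poly}(B,d,K,\log(1/\eta))$ denoiser values of precision $\eta^2/\mathrm{poly}(B,d,K)$.*

*Proof.* Let $E:=\log G_{\theta,t}$, so that $|E|\le B':=2BR^2$ on $X$. Let $\kappa(r):=\log q(e^{rE})$. We need $\int_0^1\kappa'$, where

$$
\kappa'(r)=\theta\cdot\bar x-\tfrac t2\big(|\bar x|^2+\operatorname{div}_\theta\bar x\big),
$$

with $\bar x$ evaluated at $(r\theta,rt)$. Third central moments of coordinates are at most $K^3$. So with denoiser precision $\eta'$, finite differences of step $\sqrt{\eta'}$ give $\kappa'$ within $\sqrt{\eta'}\,\mathrm{poly}(B,d,K)$.

On the strip $|\operatorname{Im}r|\le1/B'$ we have $|q(e^{rE})|\ge\cos(1)\,q(e^{E\operatorname{Re}r})$. Thus $\kappa'$ is analytic there and bounded by $2B'$. Gauss quadrature on subintervals of length at most $1/B'$ therefore converges geometrically, and $O(B'\log(B'/\eta))$ nodes suffice. Its weights are positive and sum to one, so it does not amplify the errors. ∎

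To obtain Remark 2, discard particles with $|Y_k|>ThR+\sqrt{dTh/\delta}$ and count their paths as bad. By Doob's inequality, this increases $\mathbb P^\star(\text{bad})$ by at most $\delta$. For the sketch of Theorem 3, all remaining queries have polynomially bounded parameters, so Lemma 2 applies.

### C.4 Proof of Theorem 4

By Theorem 1, it suffices to bound the size $N$ of a sketch $u$ from below.

**Part 1.** Call $x$ *outer* if $x-a\in\{\pm1\}^d$, and *inner* if $x-a$ has at most $d/2$ nonzero coordinates. On outer points, $F=F_0:=e^{-10d/e}$. On inner points, $F\le e^{-10d/\sqrt e}\le F_0e^{-2.38d}$.

There are at most $3^d$ inner points. By (a) and Markov's inequality, $\bar u<F_0/N$ on all of them, except with probability at most $N^2e^{-1.2d}/\eta$. Suppose this holds, and let $C_j$ be the set of outer points where $|c_j|\varphi_j\ge F_0/N$.

Terms are log-concave, and two outer points that differ in at least $d/2$ coordinates have an inner midpoint. So each $C_j$ has Hamming diameter below $d/2$. Kleitman's theorem (1966) states that a subset of the $d$-cube with diameter at most $2r<d$ has at most $\sum_{i\le r}\binom di$ points. With $r=d/4$ and Hoeffding's inequality, each $C_j$ contains at most a fraction $e^{-d/8}$ of the outer points.

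Every outer point with $|u|\ge F_0$ lies in some $C_j$. Averaging (b) over point masses at outer points gives

$$
\tfrac1{10}\;\le\;N^2e^{-1.2d}/\eta+Ne^{-d/8}.
$$

For $\eta\ge e^{-d}$, this forces $N\ge e^{d/10}/20$.

For the other parts, let $n:=d/2$ and restrict to points $a+(z,z')$ with $z,z'\in\{\pm1\}^n$. Let $\rho(z,z')$ denote Hamming distance.

**Lemma 3 (Rank bound).** *Suppose $F(z,z')\le F_0e^{-\beta\rho(z,z')}$, with equality when $z=z'$. Then*

$$
S_0(F)^2\;\ge\;\frac1{800}\Big(\frac2{1+e^{-\beta}}\Big)^n .
$$

*Proof.* Each term is a function of $z$ times a function of $z'$. So the matrix $u(z,z')$ has rank at most $N$.

Let $\omega:=((1+e^{-\beta})/2)^n$, and draw $z_1,\dots,z_{40N}$ independently and uniformly. By (a), $\mathbb E|u(z_i,z_j)|\le N\omega F_0$ for $i\ne j$. Call $i$ *dominant* if

$$
|u(z_i,z_i)|\;\ge\;F_0\;>\;\sum_{j\ne i}|u(z_i,z_j)| .
$$

By (b) and Markov's inequality, each index is dominant with probability at least $1/10-40N^2\omega$. If $800N^2\omega\le1$, then some outcome has at least $2N$ dominant indices. Their principal submatrix is strictly diagonally dominant, hence invertible. This contradicts the rank bound. ∎

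**Part 2.** On these points, the kernel equals $e^{-1-\alpha}e^{2\alpha\rho/n}$, which is at least $e^{-1-\alpha}(1+2\alpha\rho/n)$. Since $\lambda=20n$ and $40e^{-3/2}>8$, Lemma 3 applies with $\beta=8\alpha$. By concavity, $\log(2/(1+e^{-8\alpha}))\ge\alpha$ on $[0,1/2]$. So $S_0(F)\ge e^{\alpha d/4}/29$.

**Part 3.** Take the $d$ samples $a\pm(e_j-e_{n+j})$ for $j\le n$. The two kernels with index $j$ sum to

$$
2e^{-1-2/d}\cosh\big(2(z_j-z_j')/d\big).
$$

Since $\cosh(4/d)-1\ge8/d^2$ and $\lambda_i=d^2$, each disagreement between $z$ and $z'$ lowers $\log F$ by at least $16e^{-3/2}>3$. Lemma 3 applies with $\beta=3$. ∎
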